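# Worst-Case Acceleration of Block Coordinate Descent via Landscape Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent (BCD) saves memory in language model finetuning by running Adam on one of $D$ blocks for $K$ steps at a time. BREAD also moves the inactive blocks, by SGD or through low-rank factors. Its existing convergence theorem assumes exact, bounded gradients, covers only SGD expansion, and shows no advantage over BCD. We analyze both expansions for $L$-smooth objectives with initial gap $\Delta$ and unbiased gradients whose block variances sum to $\sigma^2$. No bound on gradients or factors is assumed.

With a full backward pass and suitable step sizes, BREAD-SGD finds an $\varepsilon$-stationary point in $O((K+\sigma^2/\varepsilon^2)L\Delta/\varepsilon^2)$ steps, for every value of Adam's stability constant $\lambda$. If $\lambda\gtrsim\varepsilon+\sigma^2/\varepsilon$ and $\beta_1\le\beta_2$, then $K$ can be replaced by $1$, which is minimax optimal. Under the same two conditions, BREAD-LoRA has dimension-free complexity $D(K+\sigma^2/\varepsilon^2)L\Delta/\varepsilon^2$, up to a factor $\log^2D$. With exact gradients, its largest safe constant step size for the factors has order $\varepsilon\log(1/\varepsilon)$.

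## 1 Introduction

Optimizer states take up much of the memory needed to finetune a large language model. BAdam [2] stores them for a single active block and freezes the rest of the model. Luo, Shen, Peng, Li and Li [1] observed that backpropagation already does much of the work needed to update the frozen blocks. Their method, BREAD, adds cheap updates to those blocks, which they call *landscape expansion*.

The main theorem of [1] (Theorem 4.2, formally Theorem D.5) gives descent at every step and an $O(\varepsilon^{-2})$ complexity. It assumes exact gradients bounded by $G$. It also requires an Adam step size $\alpha\lesssim\min\{\lambda/(\bar LK^2),\lambda^2/(\bar LKG)\}$, where $\bar L$ is the blockwise smoothness constant, and an SGD step size $2\alpha/G$. Two questions remain.

- Does BREAD converge with stochastic gradients, or with low-rank expansion? Both cases are left open in [1].
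- Does expansion improve on BCD? The rate in [1] is obtained by reduction to that of BAdam.

We answer both questions in the worst-case sense. Our contributions are as follows.

- **Optimal complexity of SGD expansion.** With exact gradients, descent holds for step sizes independent of $K$ and $G$ (Theorem 4.1). With a full backward pass, the stochastic complexity is independent of $D$. Under condition (2) below, it is also independent of $K$ and minimax optimal (Theorem 4.2).
- **Convergence of low-rank expansion.** Under (2), we bound the *full* gradient for BREAD-LoRA (Theorem 4.3). With exact gradients, we determine the order of the largest safe constant factor step size.
- **Separation from BCD.** In high dimension, no inner solver or low-rank expansion avoids a factor $DK$ when the block order is chosen in advance (Proposition 3.1).

Put $\kappa=L\Delta/\varepsilon^2$ and $\nu=\sigma^2/\varepsilon^2$. The table gives step counts up to constants and rounding. The upper bounds assume (2).

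| Method | Upper bound | Lower bound |
|---|---|---|
| BREAD-LoRA | $D(K\log^2D+\nu)\kappa$ | $D(K+\nu)\kappa$, also for BAdam |
| BREAD-SGD, efficient backward | $D(1+\nu)\kappa$ | $D(1+\nu)\kappa$ |
| BREAD-SGD, full backward | $(1+\nu)\kappa$ | $(1+\nu)\kappa$, from [8, 9] |

Section A discusses related work and the origin of the tools we use.

## 2 Preliminaries on BCD with Landscape Expansion

**Objective and schedule.** We minimize $H(x)$, where $x$ has $D\ge2$ blocks ordered from input to output. Norms are Euclidean or Frobenius unless stated otherwise. A *phase* consists of $K$ steps with the same active block. A *block-epoch* consists of $D$ phases and activates each block once. The orders are chosen independently of the gradients, and our upper bounds hold for every choice.

At step $t=0,1,\dots$, let $i(t)$ be the active block, $\nabla_t=\nabla H(x_t)$, and $s_t$ the active block of $\nabla_t$. The stochastic gradient is $g_t=\nabla_t+\xi_t$, and $\mathcal F_t$ is the history before it is drawn.

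**Assumption 2.1** (Smoothness). $\nabla H$ is $L$-Lipschitz and $H(x_0)-\inf H\le\Delta$.

**Assumption 2.2** (Noise). $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and block $j$ of $\xi_t$ has conditional second moment at most $\sigma_j^2$. We set $\sigma^2=\sum_j\sigma_j^2$.

Both assumptions hold throughout, and $0<\varepsilon^2\le L\Delta$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla H(x)\|\le\varepsilon$.

**Adam.** Fix $\beta_1,\beta_2\in[0,1)$ and $\lambda>0$. On inputs $y_1,y_2,\dots$, a run of bias-corrected Adam computes, coordinatewise,

$$m_k=\frac{\sum_{l\le k}\beta_1^{k-l}y_l}{\sum_{l\le k}\beta_1^{k-l}},\quad v_k=\frac{\sum_{l\le k}\beta_2^{k-l}y_l^2}{\sum_{l\le k}\beta_2^{k-l}},\quad d_k=1+\frac{\sqrt{v_k}}\lambda,\quad u_k=\frac{m_k}{d_k}.$$

With step size $\alpha$, its update is $-au_k$, where $a=\alpha/\lambda$. Each phase starts a new run on the active block of $g_t$. We index these runs by the global step $t$.

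**SGD expansion.** BREAD-SGD uses

$$x_{t+1}=x_t-au_t-b_tP_tg_t.\tag{1}$$

Under *full backward*, $P_t$ projects onto all inactive blocks. Under *efficient backward*, it projects onto the blocks $j>i(t)$.

**Low-rank expansion.** BREAD-LoRA writes each weight matrix as $W+UV$, and $x_t$ denotes these effective weights. Initially $U=0$, and every $V$ has spectral norm at most $R_0$. The active block of $W$ receives the update $-au_t$.

At each step, selected pairs $(U,V)$ receive Adam updates with inputs $gV^\top$ and $U^\top g$, where $g$ is the corresponding part of $g_t$. Full backward selects all pairs, and efficient backward selects those in blocks $j>i(t)$. These Adam runs are never reset. Each factor has a constant step size at most $\eta$, which covers LoRA+. BAdam is the case $\eta=0$.

**Constants.** The constant $c_0>0$ is absolute. Positive constants $c,C$ depend only on $\beta_1,\beta_2$. Starred constants may also depend on $L,\Delta,D,K,\lambda,R_0$, but not on $\varepsilon$.

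## 3 Limitations of Low-Rank and Partial Expansion

We first identify three obstacles that any improved theorem must respect. The proofs are in Section B.3.

**Limitation I: Waiting for the right block.** A *rank-$r$ BCD method* has iterates $x_t=W_t+A_t$, with $W_0=A_0=0$. Each block of $A_t$ is a matrix of rank at most $r$, and a step changes $W_t$ only in the active block. The method is otherwise arbitrary. It may be randomized, and it may use all previous values $H(x_t)$ and full gradients.

**Proposition 3.1** (Lower bounds). *Let $r\ge0$ and $\varepsilon^2\le c_0L\Delta$. In each case below, there is an instance with sufficiently large matrices on which, with probability at least $1/4$, none of $x_0,\dots,x_T$ is $\varepsilon$-stationary.*

*(a) The method is any rank-$r$ BCD method, the gradients are exact, and $T\le c_0DK\kappa$.*

*(b) The method is BAdam, rank-$r$ BREAD-LoRA, or BREAD-SGD with efficient backward, with any hyperparameters. The horizon $T\le c_0D(1+\nu)\kappa$ is a multiple of $DK$.*

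The proof allows $r$ to be as large as one eighth of the matrix width.

**Limitation II: Growth of the factors.** The guarantee of [1] uses step sizes that do not depend on $\varepsilon$. No such guarantee holds for low-rank expansion.

**Proposition 3.2** (Large factor steps). *There is $C_*$ with the following property. For all sufficiently small $\varepsilon$, all $\alpha>0$ and all $\eta\ge C_*\varepsilon\log(1/\varepsilon)$, there is an instance with $\sigma=0$ and $R_0=1$ on which BREAD-LoRA, with factor step sizes $\eta$, has $\|\nabla_t\|=2\varepsilon$ for every $t$. This holds under either backward rule.*

**Limitation III: Uncorrected bias.** Under efficient backward, only Adam updates the first block. The known bias of Adam [13] therefore persists.

**Proposition 3.3** (Fixed stability constant). *Fix $L,\Delta,K,\lambda,\sigma>0$ and $\beta_1\le\beta_2$. For all sufficiently small $\varepsilon$, there is an instance on which either expansion with efficient backward has $\|\nabla_t\|=2\varepsilon$ for every $t$ with probability at least $9/10$, whatever its constant step size $\alpha$.*

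## 4 Improved Analysis of BREAD

### 4.1 Analysis of BREAD-SGD

**Descent analysis.** Our first result removes the gradient bound, the dependence of the step sizes on $K$, and the coupling between the two step sizes.

**Theorem 4.1** (Descent). *Let $\sigma=0$, $\alpha\le c\lambda/L$ and $b_t=b\le c/L$. For all $\beta_1,\beta_2\in[0,1)$ and either backward rule, every step of BREAD-SGD satisfies*

$$H(x_{t+1})-H(x_t)\le-\frac{\alpha\|s_t\|^2}{2(\lambda+\sqrt{2L\Delta})}-\frac b2\|P_t\nabla_t\|^2.$$

**Convergence analysis.** Fix a sufficiently small $\theta>0$ depending only on $\beta_1,\beta_2$. Some of our results assume

$$\beta_1\le\beta_2,\qquad\lambda\ge(\varepsilon+\sigma^2/\varepsilon)/\theta.\tag{2}$$

Unless stated otherwise, $\hat x$ is drawn uniformly from $x_0,\dots,x_{T-1}$.

**Theorem 4.2** (Complexity of BREAD-SGD). *We have $\mathbb E\|\nabla H(\hat x)\|\le\varepsilon/10$ in each of the following settings.*

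*(a) Full backward under (2), with*

$$a=b_t=\frac\theta{L(1+\nu)},\qquad T\ge\frac{(1+\nu)\kappa}{\theta^2}.$$

*(b) Efficient backward under (2), with the same $a$ and with $T\ge D(1+\nu)\kappa/\theta^2$ a multiple of $DK$. Here $b_t=a$ when $i(t)=1$, and $\hat x$ is drawn uniformly from these steps. At other steps, $0\le b_t\le a/\sqrt D$. If $\sigma=0$, then $0\le b_t\le a$ suffices there.*

*(c) Full backward with arbitrary $\lambda>0$ and $\beta_1,\beta_2\in[0,1)$, where $T$ is a multiple of $K$ and*

$$b_t=b=\frac\theta{L(K+\nu)},\qquad a\le\frac{\theta b}{\sqrt{1+\nu}},\qquad T\ge\frac{(K+\nu)\kappa}{\theta^2}.$$

In unrestricted dimension and for $\varepsilon^2\le c_0L\Delta$, every randomized first-order method needs $\Omega((1+\nu)\kappa)$ queries to reach expected gradient norm $\varepsilon$ on this class [8, 9]. Part (a) is therefore optimal. With exact gradients, it beats every rank-$r$ BCD method by a factor of order $DK$.

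Part (c) retains the optimal $\varepsilon^{-4}$ term with one sample per step and any $\lambda$. By Proposition 3.3, efficient backward cannot do so with a constant $\alpha$.

The bound on $\lambda$ in (2) can also be met by batching. If $\varepsilon\le\theta\lambda/2$, it suffices to average $\max\{1,\lceil2\sigma^2/(\theta\lambda\varepsilon)\rceil\}$ independent gradients per step. The total number of samples in (a) remains $O((1+\nu)\kappa)$.

### 4.2 Analysis of BREAD-LoRA

**Theorem 4.3** (Complexity of BREAD-LoRA). *Assume (2), and put $\ell=\lceil\log_2(D+1)\rceil$. Let $a=\theta/(L(K\ell^2+\nu))$, and let $T$ be the least multiple of $DK$ with $T\ge D(K\ell^2+\nu)\kappa/\theta^2$. Under either backward rule, $\hat x$ is $\varepsilon$-stationary with probability at least $9/10$ in each of the following cases.*

*(a) The factor step sizes satisfy*

$$\eta\le\theta\lambda\min\left\{\frac a{D(1+\nu)R_0^2},\ \frac1{T(\varepsilon+\sigma)}\right\}.$$

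*(b) The gradients are exact, $\varepsilon$ is sufficiently small, and $\eta\le c_*\varepsilon\log(1/\varepsilon)$.*

The step count matches Proposition 3.1 up to a factor $\ell^2$ in the deterministic term. Part (b) matches Proposition 3.2 up to the constant.

## 5 Conclusion and Discussions on Limitations

Full-rank expansion improves the worst-case complexity of BCD. Under (2), efficient backward removes the factor $K$, and full backward also removes $D$. Low-rank expansion converges with small factor steps but removes neither factor.

**Limitations.** Our noise model covers sampling with replacement, but not the reshuffling of data used in the experiments of [1]. The upper bounds need either a sufficiently large $\lambda$ or an Adam step that is small relative to the SGD step. They do not explain any advantage of Adam over SGD. We count steps, although a full backward pass costs more than an efficient one. Finally, the lower bounds use constructed objectives and do not rule out gains from low-rank expansion on particular networks.

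## A More Related Works

**Block and hybrid methods.** The closest result to Theorem 4.2(a) is that of FRUGAL [3]. It obtains the SGD rate when selected coordinates use momentum SGD and all others use SGD. Its theorem does not cover Adam's denominator, frozen blocks or factorized updates. MISA [4] proves a stochastic rate for block Adam with importance sampling and an extra momentum step. BAdag [5] analyzes an adaptive block method under several selection rules. Neither uses expansion.

**Low-rank adaptation.** Improving on [6], Wang, Liu and Lui [7] obtain $O(\varepsilon^{-4})$ deterministic and $O(\varepsilon^{-8})$ finite-variance complexities for LoRA with frozen base weights. They measure the gradient of the factors, so their bounds are not directly comparable with Theorem 4.3.

**Proof techniques.** Adam itself is known to converge without a gradient bound [12]. Lemma B.1 is a discrete counterpart of the Lyapunov argument for the Adam differential equation in [10]. Predictable substitutes for adaptive denominators appear in [11], and the bias scale $\sigma^2/\lambda$ is familiar from clipping [14].

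Our dyadic argument is the classical Rademacher–Menshov device. Logarithmic factors for cyclic BCD appear in [15]. The lower bounds build on the chains of [8] and the Bernoulli oracle of [9], with new links that resist low-rank updates. Fitting an objective to a prescribed trajectory follows [16].

## B Convergence Results and Additional Proofs

Write $\delta_t=x_{t+1}-x_t$. Let $\omega_{tl}$ be the weight of input $l$ in $m_t$. These weights are deterministic and vanish across different runs. They satisfy $\sum_l\omega_{tl}=1$ and $0\le\omega_{tl}\le\beta_1^{t-l}$. The constants $c,C$ never depend on $\theta$.

### B.1 Convergence of BREAD-SGD

**Lemma B.1** (Energy of Adam). *Let $\beta_1\le\beta_2$, and let $d_k$ come from an Adam run on arbitrary inputs. For any vectors $s_k$, put $m_k^s=\sum_l\omega_{kl}s_l$. Then, for every $n$,*

$$\sum_{k\le n}\langle s_k,m_k^s/d_k\rangle\ge\frac18\sum_{k\le n}\|m_k^s/d_k\|^2+\frac{1-\beta_1}8\sum_{k\le n}\langle s_k,s_k/d_k\rangle.$$

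*Proof.* Work in one coordinate and write $m_k=m_k^s$, with $m_0=0$. Put $p_k=\sum_{j=1}^{k-1}\beta_1^j$. Then $s_k=m_k+p_k(m_k-m_{k-1})$, so

$$s_km_k=m_k^2+\frac{p_k}2\big(m_k^2-m_{k-1}^2+(m_k-m_{k-1})^2\big).$$

The analogous recursion for $v_k$ and $\beta_2\ge\beta_1$ give $v_k\ge\frac{p_k}{1+p_k}v_{k-1}$. Hence, for $k\ge2$,

$$\frac{p_k}{d_k}\le\frac{\sqrt{p_k(1+p_k)}}{d_{k-1}}\le\frac{p_{k-1}+3/2}{d_{k-1}}.$$

Dividing the identity by $d_k$ and summing yields

$$\sum_k\frac{s_km_k}{d_k}\ge\sum_k\frac1{d_k}\left[\frac{m_k^2}4+\frac{p_k}2(m_k-m_{k-1})^2\right].$$

The bracket is at least $m_k^2/4$. By Cauchy–Schwarz, it is also at least $s_k^2/(4+2p_k)\ge(1-\beta_1)s_k^2/4$. Average the two bounds and use $d_k\ge1$. ∎

Let $\zeta_t$ be the active block of $\xi_t$, and split $m_t=m_t^s+m_t^\zeta$ accordingly. Put

$$z_t=\sqrt{\|v_t\|_1}/\lambda,\qquad\mu_t=\frac{z_t}{1+z_t},\qquad\varphi(z)=\frac{z^2}{1+z}.$$

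Coordinatewise, $d_t\le1+z_t$ and $0\le1-1/d_t\le\mu_t$. The function $\varphi$ is convex, and $1+z\le2+\varphi(z)$. With sums over $t<T$, define

$$Q=\mathbb E\sum\frac{\|s_t\|^2}{1+z_t},\qquad Y=\mathbb E\sum\|m_t^s/d_t\|^2,\qquad\Phi=\mathbb E\sum\varphi(z_t),$$

$$M=\mathbb E\sum\|\delta_t\|^2,\qquad N=\sum\sigma_{i(t)}^2.$$

**Lemma B.2** (Noisy active block). *Let $\beta_1\le\beta_2$ and $\sigma\le c\lambda$. For any adapted, square-integrable sequence $x_t$ and any $T$,*

$$\mathbb E\sum\|u_t\|^2\le2(Y+N),\qquad\Phi\le C(Q+N)/\lambda^2,\tag{3}$$

$$\mathbb E\sum\langle s_t,u_t\rangle\ge c(Y+Q)-CL\sqrt{MN}-CN\sigma^2/\lambda^2.\tag{4}$$

*Proof.* Jensen's inequality gives $\mathbb E\|m_t^\zeta\|^2\le\sigma_{i(t)}^2$, which proves the first bound in (3). Next,

$$z_t^2=r_tz_{t-1}^2+(1-r_t)\|s_t+\zeta_t\|^2/\lambda^2,$$

where $0\le r_t\le\beta_2$ and $r_t=0$ at the start of a phase. Since $1+z_t\ge\sqrt{r_t}(1+z_{t-1})$,

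$$\varphi(z_t)\le\sqrt{\beta_2}\,\varphi(z_{t-1})+\frac2{\lambda^2}\left(\frac{\|s_t\|^2}{1+z_t}+\|\zeta_t\|^2\right).$$

Summing, with $z_{-1}=0$, proves the second bound.

For (4), Lemma B.1 applied to each phase shows that $m_t^s$ contributes at least $Y/8+(1-\beta_1)Q/8$. The rest is the sum, with weights $\omega_{tl}$, of

$$\langle s_t,\zeta_l/d_t\rangle=\langle s_l,\zeta_l\rangle+\langle s_t-s_l,\zeta_l/d_t\rangle-\langle s_l,(1-1/d_t)\zeta_l\rangle.$$

The first term has mean zero. By smoothness, the second contributes in absolute value at most

$$CL\,\mathbb E\sum_{l\le j<T}\beta_1^{j-l}\|\delta_j\|\|\zeta_l\|\le CL\sqrt{MN}.$$

For the third term, put $\bar z_l=\mathbb E[z_l\mid\mathcal F_l]$. Conditional Jensen gives

$$\mathbb E\frac{\|s_l\|^2\|\zeta_l\|^2}{1+\bar z_l}\le\sigma^2\,\mathbb E\frac{\|s_l\|^2}{1+z_l}.$$

Also $(1+\bar z_l)\mu_t^2\le\varphi(\max\{\bar z_l,z_t\})$, whose mean is at most $\mathbb E\varphi(z_l)+\mathbb E\varphi(z_t)$. Cauchy–Schwarz now gives

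$$\sum_{t,l}\omega_{tl}\,\mathbb E\big[\|s_l\|\|\zeta_l\|\mu_t\big]\le C\sigma\sqrt{Q\Phi}\le C\frac\sigma\lambda\big(Q+\sqrt{QN}\big).$$

For small $\sigma/\lambda$, this is at most $(1-\beta_1)Q/16+CN\sigma^2/\lambda^2$. ∎

*Proof of Theorem 4.1.* Fix a step $t$. All indices below lie in its phase, so $P=P_t$ is constant. Put

$$w_l=s_l/d_l,\quad e_l=s_l-m_l,\quad h=\max\{a,b\},\quad n=a\|w_t\|+b\|P\nabla_t\|,\quad y_l=\sum_{j=l}^{t-1}\|\delta_j\|.$$

We first show that, for $l\le t$,

$$\|w_l\|\le3(1-\beta_2)^{-1/2}\|w_t\|+2Ly_l.\tag{5}$$

In one coordinate, let $\tau=\sum_{j=l}^{t-1}|s_{j+1}-s_j|$. If $|s_l|\le2\tau$, then $|w_l|\le2\tau$. Otherwise, $|s_l|/2\le|s_j|\le3|s_l|/2$ for $l\le j\le t$. We have $v_l\ge(1-\beta_2)s_l^2$, and $v_t$ is a convex combination of $v_l$ and these $s_j^2$. Thus $d_t\le\frac32(1-\beta_2)^{-1/2}d_l$, and $|w_l|\le3(1-\beta_2)^{-1/2}|w_t|$. The vector of the numbers $\tau$ has norm at most $Ly_l$, which proves (5).

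Smoothness, (1) and (5) give

$$\|e_l\|\le CL\sum_{j<l}\beta_1^{l-j}\|\delta_j\|,\qquad\|\delta_l\|\le Cn+3hLy_l+h\|e_l\|.$$

Let $\rho=(1+\beta_1)/2$ and $\Omega=\sum_{l\le t}\rho^{t-l}\|\delta_l\|$. Summing geometric series gives $\sum_l\rho^{t-l}y_l\le C\Omega$ and $\sum_l\rho^{t-l}\|e_l\|\le CL\Omega$. Therefore $\Omega\le Cn+ChL\Omega$.

For small $hL$, it follows that $\|\delta_t\|\le Cn$ and $\|e_t\|\le CLn$. Put $\Gamma=a\langle s_t,w_t\rangle+b\|P\nabla_t\|^2$, so that $n^2\le2h\Gamma$. Then

$$H(x_{t+1})-H(x_t)\le-\Gamma+a\langle w_t,e_t\rangle+\frac L2\|\delta_t\|^2\le-\Gamma+CLn^2\le-\Gamma/2.$$

Thus $H$ never increases. This implies $\|\nabla_l\|^2\le2L\Delta$ at every step, and hence $d_t\le1+\sqrt{2L\Delta}/\lambda$. Substituting into $\Gamma$ finishes the proof. ∎

*Proof of Theorem 4.2(a) and (b).* The iterates are square-integrable by induction, because $\|u_t\|\le\|m_t\|$. Condition (2) implies

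$$\varepsilon\le\theta\lambda,\qquad\sigma\le\theta\lambda,\qquad\sigma^2/\lambda\le\theta\varepsilon.\tag{6}$$

Let $I$ be the set of steps from which $\hat x$ is drawn. In both cases,

$$N\le|I|\sigma^2,\qquad\sigma^2\sum b_t^2\le2a^2|I|\sigma^2,\qquad\Delta\le\theta a|I|\varepsilon^2.$$

Put $S=\sum b_t\mathbb E\|P_t\nabla_t\|^2$. Smoothness and (3) give

$$\Delta\ge a\,\mathbb E\sum\langle s_t,u_t\rangle+S-\frac L2M,\qquad M\le2a^2(Y+N)+aS+\sigma^2\sum b_t^2.$$

Insert (4) and use $a\sqrt{MN}\le M+a^2N$. Since $La\le\theta$, the resulting multiples of $Y$ and $S$ can be absorbed. Using $La\sigma^2\le\theta\varepsilon^2$ and (6), we obtain

$$aQ+S\le C\big(\Delta+La^2|I|\sigma^2+a|I|\sigma^4/\lambda^2\big)\le C\theta a|I|\varepsilon^2.$$

By (3) and (6), $\Phi\le C|I|$. For $t\in I$, we have $b_t=a$ and $\|\nabla_t\|\le\|s_t\|+\|P_t\nabla_t\|$. Cauchy–Schwarz therefore gives

$$\mathbb E\sum_{t\in I}\|\nabla_t\|\le\sqrt{Q(2|I|+\Phi)}+\sqrt{|I|S/a}\le C\sqrt\theta\,|I|\varepsilon.$$

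Taking $\theta$ small proves the claim. ∎

*Proof of Theorem 4.2(c).* Put $\mathcal G=\mathbb E\sum\|\nabla_t\|^2$, $\mathcal S=\mathbb E\sum\|P_t\nabla_t\|^2$ and $\mathcal U=a^2\mathbb E\sum\|u_t\|^2$. Jensen's inequality gives

$$\mathcal U\le Ca^2(\mathcal G+T\sigma^2)\le C\theta^2b^2(\mathcal G+T\varepsilon^2).$$

Since $\Delta\le\theta bT\varepsilon^2$, $LKb\le\theta$ and $Lb\sigma^2\le\theta\varepsilon^2$, smoothness yields

$$b\mathcal S\le\Delta+\sqrt{\mathcal G\mathcal U}+\frac L2(\mathcal U+b^2\mathcal S+b^2T\sigma^2)\le C\theta b(\mathcal G+T\varepsilon^2).\tag{7}$$

No block is active in three consecutive phases, and $T\ge3K$. So each $t<T$ has a partner $t'\in[0,T)$ with $t'-t\in\{\pm K,\pm2K\}$ and $i(t')\ne i(t)$. Each step is a partner at most four times, and

$$\|s_t\|^2\le2\|P_{t'}\nabla_{t'}\|^2+2L^2\|x_t-x_{t'}\|^2.$$

The vectors $P_l\xi_l$ are martingale differences, so (1) gives

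$$\sum_t\mathbb E\|x_t-x_{t'}\|^2\le C(K^2b^2\mathcal S+Kb^2T\sigma^2+K^2\mathcal U).$$

Hence $\mathcal G\le C\mathcal S+C\theta(\mathcal G+T\varepsilon^2)$. With (7), this gives $\mathcal G\le C\theta T\varepsilon^2$ for small $\theta$. ∎

### B.2 Convergence of BREAD-LoRA

*Proof of Theorem 4.3.* Put $\gamma=\eta/\lambda$ and $B=20T(\varepsilon+\sigma)$. Consider an auxiliary run that skips the factor updates at step $t$ whenever

$$\sum_{l\le t}(\|\nabla_l\|+\|\xi_l\|)>B.$$

We will show that this run has $\mathbb E\|\nabla H(\hat x)\|\le\varepsilon/20$. By Markov's inequality, it then skips an update with probability at most $1/20$. Its output also fails to be $\varepsilon$-stationary with probability at most $1/20$. When nothing is skipped, it coincides with BREAD-LoRA, so the theorem follows.

**Step 1: Size of the factors.** Fix a pair $(U,V)$ and index only the steps that update it. Let $\rho_k$ be the largest spectral norm either factor has had before update $k$. That update changes each factor by at most $\gamma\rho_k\sum_l\omega_{kl}\|g_l\|$. Thus all factors have spectral norm at most

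$$R=R_0\exp\big(\gamma B/(1-\beta_1)\big).$$

In particular, the auxiliary iterates are square-integrable. We need

$$\gamma R^2\le\frac{2\theta a}{D(1+\nu)},\qquad\gamma\|\nabla_t\|\le\frac1{32}\ \text{ whenever factors are updated}.\tag{8}$$

In case (a), both follow from $\gamma B\le20\theta$ and the bound on $\eta$.

In case (b), $a$ does not depend on $\varepsilon$, and $B=O(1/\varepsilon)$. For small $c_*$, we get $R^2\le R_0^2\varepsilon^{-1/2}$. So $\gamma R^2\to0$, and the first condition holds. We verify the second after Step 2.

**Step 2: Energy.** Let $\psi_t$ collect the factor increments, let $q_t$ collect their Adam inputs, and put $Z=\sum\|\psi_t\|^2$. Let $\delta_t^\times$ be the increment of the products $UV$. Expanding these products gives $\|\delta_t^\times\|^2\le2R^2\|\psi_t\|^2$ and

$$\langle\nabla_t,\delta_t^\times\rangle\le\langle q_t,\psi_t\rangle+\sqrt2R\|\xi_t\|\|\psi_t\|+\tfrac12\|\nabla_t\|\|\psi_t\|^2.$$

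Apply Lemma B.1 to each factor, with its actual inputs in the role of $s_k$. This gives $\sum\langle q_t,\psi_t\rangle\le-Z/(8\gamma)$. By Young's inequality and (8),

$$\sum\langle\nabla_t,\delta_t^\times\rangle\le-\frac Z{32\gamma}+8\gamma R^2\sum\|\xi_t\|^2.$$

Combine this with smoothness and (4). We have $a\sqrt{MN}\le M+a^2N$ and $M\le4a^2(Y+N)+4R^2\mathbb EZ$. Since $La\le\theta$ and $L\gamma R^2\le2\theta^2$, absorption gives

$$\mathbb EH(x_T)-H(x_0)+c\left(a(Y+Q)+\frac{\mathbb EZ}\gamma\right)\le C\left(La^2N+\frac{aN\sigma^2}{\lambda^2}+\gamma R^2T\sigma^2\right).\tag{9}$$

In case (b), the right side is zero, and the derivation applies to every initial segment of the run. If $\|\nabla_l\|\le\sqrt{2L\Delta}$ for $l<t$, then (8) holds on that segment for small $\varepsilon$. Hence $H(x_t)\le H(x_0)$, and $\|\nabla_t\|\le\sqrt{2L\Delta}$. Induction proves (8) for the whole run.

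In both cases, $N=T\sigma^2/D$. The gap $\Delta$ and the right side of (9) are each at most $C\theta aT\varepsilon^2/D$. With (3) and (8), we conclude that

$$Y+Q\le\frac{C\theta T\varepsilon^2}D,\qquad\Phi\le\frac{CT(\varepsilon^2+\sigma^2)}{D\lambda^2},\qquad R^2\mathbb EZ\le\frac{Ca^2T\varepsilon^2}{D^2}.\tag{10}$$

**Step 3: From block gradients to the full gradient.** Choose a block-epoch and an offset in $\{0,\dots,K-1\}$ uniformly at random. Let $y_0$ be the first iterate of the block-epoch. Let $y_j=x_{t_j}$ be the iterate at the chosen offset in its $j$-th phase. Define

$$\mathcal V=\max_{0\le j_0<\dots<j_n\le D}\ \sum_{i=1}^n\|y_{j_i}-y_{j_{i-1}}\|^2.$$

Let $\pi_k(j)$ be $j$ rounded down to a multiple of $2^k$. Then $\pi_0(j)=j$ and $\pi_\ell(j)=0$. For fixed $k$, group the indices $j$ by the pair $(\pi_{k+1}(j),\pi_k(j))$. The distinct nontrivial pairs span nonoverlapping intervals. Using smoothness once per group gives

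$$\sum_{j=1}^D\big\|\nabla_{i(t_j)}H(y_{\pi_k(j)})-\nabla_{i(t_j)}H(y_{\pi_{k+1}(j)})\big\|^2\le L^2\mathcal V,$$

where $\nabla_iH$ denotes block $i$ of $\nabla H$. Apply the triangle inequality over the $\ell$ levels, and use $\|y_j-y_0\|\le\sqrt{\mathcal V}$. This yields

$$\max_j\|\nabla H(y_j)\|\le\Big(\sum_j\|s_{t_j}\|^2\Big)^{1/2}+(\ell+1)L\sqrt{\mathcal V}.\tag{11}$$

Since $\max_j(1+z_{t_j})\le2+\sum_j\varphi(z_{t_j})$, the first term has mean at most

$$\sqrt{(DQ/T)(2+D\Phi/T)}\le C\sqrt\theta\,\varepsilon.$$

**Step 4: Movement within a block-epoch.** The quantity $\sqrt{\mathcal V}$ is a seminorm of the path, so we may treat $UV$ and $W$ separately. By Cauchy–Schwarz and (10), the value of $\mathcal V$ for the products has mean at most

$$2(DK)^2R^2\mathbb EZ/T\le Ca^2K^2\varepsilon^2.$$

For $W$, cut each phase into two pieces at the chosen offset. Different phases move orthogonal blocks. The value of $\mathcal V$ for $W$ is therefore at most $2a^2\sum_J\|\sum_{t\in J}u_t\|^2$, where $J$ ranges over the pieces. Split

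$$u_t=m_t^s/d_t+m_t^\zeta-(1-1/d_t)m_t^\zeta,$$

and let $X_1,X_2,X_3$ be the values of $\sum_J\|\sum_{t\in J}\cdot\|^2$ for these three terms.

- Cauchy–Schwarz gives $\mathbb EX_1\le DK^2Y/T\le CK^2\varepsilon^2$.
- Each sum $\sum_{t\in J}m_t^\zeta$ combines the martingale differences of one phase, with deterministic coefficients at most $1/(1-\beta_1)$. Hence $\mathbb EX_2\le CK\sigma^2$.
- Since $\mu_t^2\le\varphi(z_t)$, we have $X_3\le(\sum\varphi(z_t))(\sum\|m_t^\zeta\|^2)$, with both sums over the block-epoch. By (10) and (6), $\mathbb E\sqrt{X_3}\le\sqrt{(DK\Phi/T)K\sigma^2}\le CK\varepsilon$.

Thus $\mathbb E\sqrt{\mathcal V}\le Ca(K\varepsilon+\sqrt K\sigma)$. The last term in (11) has mean at most

$$C\theta\varepsilon\,\frac{\ell K+\ell\sqrt{K\nu}}{K\ell^2+\nu}\le C\theta\varepsilon.$$

A uniform choice among $y_1,\dots,y_D$ has the law of $\hat x$. Hence $\mathbb E\|\nabla H(\hat x)\|\le C\sqrt\theta\,\varepsilon\le\varepsilon/20$. ∎

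### B.3 Proofs of the Propositions

*Proof of Proposition 3.1.* **The objective.** Let $X=(X_1,\dots,X_n)$, where each *link* $X_k$ has $D$ slots in $\mathbb R^{m\times m}$ and $m\ge8r$. Block $j$ is the vertical stack of the $j$-th slots of all links.

Let $\Pi$ be the $m\times m$ cyclic shift. A *target* has $\Pi^i/\sqrt m$ in one slot, for some $0\le i<m$, and zero in the other slots. The $Dm$ targets are orthonormal. Given targets $E_1,\dots,E_n$, put $\rho_k=\|X_k-E_k\|$ and $\rho_0=0$.

Fix smooth nonincreasing functions $\Psi,\chi$ on $[0,\infty)$ such that:

- $\Psi=1$ on $[0,1/4]$ and $\Psi=0$ on $[1/2,\infty)$;
- $\chi$ is constant near $0$, $|\chi'|\le1$, $\chi'=-1$ on $[1/4,3]$, and $\chi=0$ on $[4,\infty)$.

Let $q(X)$ be the distance from $X$ to the convex set $\{\max_k\|X_k\|\le1\}$. Put $\Gamma=q^2/2$ when $q\le1$, and $\Gamma=q-1/2$ otherwise. This is the Moreau envelope of $q$, so it is $1$-smooth, and $\|\nabla\Gamma\|=\min\{q,1\}$. Its gradient in link $k$ is a nonnegative multiple of $X_k$ and vanishes when $\|X_k\|\le1$. Define

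$$F(X)=\Gamma(X)-\sum_{k=1}^n\Psi(\rho_{k-1})\chi(\rho_k).$$

Each summand has bounded Hessian and involves at most two adjacent links. Hence $F$ is $L_0$-smooth for an absolute constant $L_0$. Also $F(0)-\inf F\le4n$.

We claim that $\|\nabla F\|\ge1$ unless every $\rho_k\le1/4$. In each link, the gradient of $F-\Gamma$ is a nonnegative multiple of $X_k-E_k$. It therefore has nonnegative inner product with the gradient of $\Gamma$. Take the first $k$ with $\rho_k>1/4$. If $\rho_k\le3$, then $\|\nabla(F-\Gamma)\|\ge1$. Otherwise $\|X_k\|>2$, so $\|\nabla\Gamma\|=1$. This proves the claim.

Set $n=\lfloor\kappa/(16L_0)\rfloor$ and

$$H(x)=\frac{4L_0\varepsilon^2}L\,F\!\left(\frac{Lx}{2L_0\varepsilon}\right).$$

Then Assumption 2.1 holds and $\nabla H=2\varepsilon\nabla F$. We work in the coordinates of $F$.

**Part (a).** Say that $W$ *covers* a target $E$ at link $k$ if, in the slot carrying $E$, the matrix $W_k-E$ is at distance less than $1/2$ from some matrix of rank at most $r$. If $X=W+A$ has $\rho_k<1/2$, then $W$ covers $E_k$ at link $k$.

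A zero slot covers no target, since $1-r/m>1/4$. No slot covers two targets. Indeed, their difference has squared norm $2$ and singular values at most $2/\sqrt m$. Its squared distance from matrices of rank at most $2r$ is thus at least $2-8r/m\ge1$.

Draw the $E_k$ independently and uniformly. Condition on the method's randomness and block order. Let $\tau_k$ be the first time at which $W_t$ covers $E_k$ at link $k$. Success requires $\tau_k\le T$ for all $k$.

For each $k\ge2$, consider a comparison run on $F$ with summands $k$ and $k+1$ deleted, where present. This run is independent of $E_k$. The deleted summands and their gradients vanish when $\rho_{k-1},\rho_k\ge1/2$. The two runs therefore have the same $W_t$ for $t\le\min\{\tau_{k-1},\tau_k\}$.

The comparison run covers $E_k$ at link $k$ by time $T$ with probability at most $(T+1)/m$. Take $m\ge10n(T+1)$. Outside an event of probability $1/10$, this happens for no $k$. Success then implies that $\tau_k>\tau_{k-1}$, and that $\tau_{k-1}$ is the same in the true run and the $k$-th comparison run.

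In that comparison run, consider the phase containing step $\tau_{k-1}-1$, or the first phase if $\tau_{k-1}>T$. Let $w_k$ count the phase changes from there until the block carrying $E_k$ is active, capped at $D-1$. This block is uniform and independent of the comparison run. At most $i+1$ blocks are reached within $i$ changes, so $\mathbb Ew_k\ge(D-1)/2$. Since $0\le w_k\le D-1$,

$$\mathbb P\left(\sum_{k=2}^nw_k>\frac{(n-1)(D-1)}{10}\right)\ge\frac49.$$

The block carrying $E_k$ must be active at step $\tau_k-1$. Outside the exceptional event, success therefore forces $T\ge K\sum_kw_k$. If $T\le K(n-1)(D-1)/10$, the method fails with probability at least $4/9-1/10>1/4$. Averaging gives a fixed choice of targets with this property.

**Part (b).** Put all targets in block 1. Let $k^*(X)=1+\max\{k\ge0:\rho_k<1/2\}$. Add $\nabla\Gamma$ to the $X_{k^*}$-gradient of $-\Psi(\rho_{k^*-1})\chi(\rho_{k^*})$, omitting the latter if $k^*>n$. Let $g^\circ$ be the block-1 part of this sum, so that $\|g^\circ\|\le2$.

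The oracle returns $\nabla F+(\iota/p-1)g^\circ$, where $\iota$ is a fresh Bernoulli variable with mean $p=(1+\nu/16)^{-1}$. It is unbiased. After rescaling, its noise lies in block 1 and has variance at most $16\varepsilon^2(1-p)/p=\sigma^2$.

For the stated methods, a row of $W$ in block 1 stays zero until it receives a nonzero gradient while that block is active. A row of $UV$ stays zero until it receives a nonzero gradient at some step, because $U$ starts at zero.

Let $k-1$ be the number of previous steps with $\iota=1$ and block 1 active. We claim that, within block 1, $W$ vanishes on links $\ge k$ and $UV$ vanishes on links $>k$. If this holds at one step, then $\rho_{k'}\ge1/2$ for all $k'\ge k$. The oracle's block-1 output then vanishes on links $>k$. It also vanishes on link $k$ when $\iota=0$, since either $\Psi(\rho_{k-1})=0$ or $k^*=k$. The claim follows by induction.

Success thus requires $\iota=1$ at $n$ of the $T/D$ steps that activate block 1. By Markov's inequality, this has probability at most $pT/(Dn)$, which is at most $1/2$ for small $c_0$. ∎

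*Proof of Proposition 3.2.* Let the last block be a scalar $x=W+UV$, with $W_0=U_0=0$ and $V_0=1$. The objective will depend only on this block. Define a trajectory by supplying the gradient $-2\varepsilon$ at every step. Then $W,U,V$ are nonnegative and nondecreasing. The factors are updated in at least half the steps of every block-epoch.

The inputs to each factor have constant sign and nondecreasing magnitude. Hence $|m_k|\ge(1-\beta_1)|y_k|$ and $v_k\le y_k^2$. Put $S=U+V$. One factor is at least $S/2$, so each factor update increases

$$S\ \text{ by at least }\ c_*\eta\min\{\varepsilon S,1\},\qquad x\ \text{ by at least }\ c_*\eta S\min\{\varepsilon S,1\}.$$

For small $\varepsilon$ we have $\eta\ge\varepsilon$. So there is $C_*'$, independent of $C_*$, such that once $S\ge C_*'\varepsilon^{-1/2}$, every factor update increases $x$ by at least $16DK\varepsilon/L$. Before then, each factor update multiplies $S$ by at least $1+c_*C_*\varepsilon^2\log(1/\varepsilon)$. The threshold is therefore passed by a block-epoch boundary

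$$t_0\le\frac{C_*''}{C_*\varepsilon^2}+2DK,$$

where $C_*''$ is also independent of $C_*$.

Define $H'(x)=-2\varepsilon$ for $x\le0$. For $x\ge0$, define

$$H'(x)=-2\varepsilon+L\operatorname{dist}(x,\{x_t:t\ge0\}).$$

This derivative is $L$-Lipschitz and equals $-2\varepsilon$ at every iterate. The trajectory is thus the run of BREAD-LoRA on $H$.

Between consecutive iterates, the negative part of $H'$ has integral at most $4\varepsilon^2/L$. Across a gap of length $y\ge16DK\varepsilon/L$, the function increases by $Ly^2/4-2\varepsilon y\ge4DK\varepsilon^2/L$. Every block-epoch after $t_0$ contains such a gap, so it produces no net decrease. Since $x_t\to\infty$,

$$H(0)-\inf H\le4\varepsilon^2(t_0+DK)/L.$$

This is at most $\Delta$ for large $C_*$ and small $\varepsilon$. ∎

*Proof of Proposition 3.3.* Let $H$ depend on one coordinate of block 1, with $x_0=0$ and $H'(x)=2\varepsilon+L\min\{x,0\}$. Its gap is $2\varepsilon^2/L\le\Delta$. Put $p=9\varepsilon^2/\sigma^2$. Independently at each step, let the noise be $-3\varepsilon$ with probability $1-p$, and a spike $3\varepsilon(1-p)/p$ otherwise. It is centered and has variance at most $\sigma^2$.

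Consider only the phases of block 1. If $\varepsilon\le\lambda$, a phase without spikes that starts in $[0,\infty)$ moves right by at least $aK\varepsilon/2$. Since $\beta_1\le\beta_2$, we have $m_k^2\le v_k/(1-\beta_2)$. Every step therefore has length at most $a\lambda/\sqrt{1-\beta_2}$.

Put $f=\varepsilon\sqrt{1-\beta_2}/(4\lambda)$. The iterates stay nonnegative if, for every $n$, at most $fn$ of the first $n$ phases contain a spike. The maximal ergodic inequality says that the running averages of nonnegative i.i.d. variables with mean $\mu$ ever exceed $f$ with probability at most $\mu/f$. Here this probability is at most $Kp/f=O(\varepsilon)$, which is below $1/10$ for small $\varepsilon$. ∎
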